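# The Price of Exact Stealth: Attacks on a Fixed Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stealth attack adds neurons to a network so that its output changes on a trigger input but not on a secret validation set. The attacks of Tyukin, Higham, Bastounis, Woldegeorgis and Gorban move the trigger until one neuron separates it from the data. We ask how large the added weights must be when the trigger cannot be moved. The answer depends sharply on whether the validation outputs must be reproduced exactly. For $M$ validation points in a latent space of dimension $n$, any positive tolerance allows total weight of order $\sqrt{n\log M}$, and we find the optimal order for every tolerance. At zero tolerance the weight must be at least of order $\sqrt{nM}$, however many neurons are added. With at most $\exp(M^{o(1)})$ neurons the optimal weight is $M^{1-o(1)}\sqrt n$, and three neurons attain this rate. The lower bounds come from a new inequality: a finite ReLU layer of bounded weight that vanishes on most of an annulus is small at its centre. This is false for layers of infinite width.

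*Keywords*: stealth attacks, backdoor attacks, ReLU networks, weight norms, localized approximation

## 1 Introduction

Anyone who can edit a trained network can try to alter one of its decisions without being noticed. Tyukin et al. [1], following [2], showed that one ReLU neuron is often enough. Their neuron can even leave the outputs on an unknown validation set exactly unchanged, which they call a *zero-tolerance* attack. They also observe that the attacker must balance the chance of success against the size of the new weights.

These attacks rely on the freedom to perturb the trigger. A single ReLU that is silent on the validation points is silent on their convex hull, so the trigger has to be moved out of that hull. We consider an attacker who must change the output at a *given* input, which may lie in the middle of the data. The attacker may add many neurons to one layer. We ask what total weight is needed, and whether exact agreement costs more than approximate agreement.

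Section 2 states the problem and discusses related work. Section 3 contains the results.

Algorithm 1 is a zero-tolerance attack with three neurons and weight of order $M\sqrt n$. Theorem 1, our main result, shows that no attack with $\exp(M^{o(1)})$ neurons improves on it by more than a factor $M^{o(1)}$. With no restriction on the number of neurons, the weight still grows at least as $\sqrt{nM}$.

Algorithm 2 and Theorem 2 treat positive tolerance, where the dependence on $M$ falls to at most $\sqrt{\log M}$. Theorem 3 is the planar inequality behind Theorem 1. Section 4 concludes, and all proofs are in the Appendix.

## 2 Stealth attacks on a fixed target

### 2.1 General framework

As in [1], the system is a composition $F\circ\Phi$, where $\Phi$ maps inputs to a latent space $\mathbb R^n$. The attacker replaces $F$ by $F+\mathfrak A$. We place the latent representation of the target input at the origin and allow

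$$\mathfrak A(x)=\sum_{j=1}^K D_j\,\mathrm{ReLU}(\langle w_j,x\rangle-b_j),\qquad \|\mathfrak A\|=\sum_{j=1}^K|D_j|\,|w_j|. \tag{1}$$

We call $\|\mathfrak A\|$ the *weight* of the attack. It is the infimum of the weight decay penalty $\frac12\sum_j(D_j^2+|w_j|^2)$ over rescalings of the neurons. It also bounds the Lipschitz constant of $\mathfrak A$. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

### 2.2 Formal definition

**Assumption 1 (Validation data).** The latent validation set $\mathcal V$ has at most $M$ points, all in the shell $r\le|x|\le R$, where $2r\le R\le\infty$. The attacker knows $M$, $r$ and $R$, but not $\mathcal V$.

**Problem 1 ($\varepsilon$-$\Delta$ attack on a fixed target).** Find a random attack (1) such that, for every $\mathcal V$ satisfying Assumption 1, with probability at least $1/2$,

$$\mathfrak A(0)\ge\Delta\qquad\text{and}\qquad|\mathfrak A(x)|\le\varepsilon\ \text{ for all }x\in\mathcal V.$$

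Let $W^*$ be the infimum of those $W$ for which Problem 1 has a solution that always has at most $K$ neurons and weight at most $W$. We assume $n\ge2$ and $M\ge4$.

### 2.3 Related work

*Stealth attacks and edits.* The neuron of [1] has a weight independent of $n$ and defeats validation sets of size exponential in $n$, but it requires a movable trigger. Sutton et al. [3] treat fixed triggers in language models. There, normalisation places the features on a sphere, and the guarantees depend on the intrinsic dimension of the data. Evans and Tanner [4] study minimal changes to existing weights that alter a network's output.

*Bump functions of infinite width.* Ongie, Willett, Soudry and Srebro [5] showed that an infinitely wide ReLU layer of finite weight can have compact support. Wojtowytsch [6] found the optimal radial bumps. Their weight is linear in the dimension and is governed by Bernstein's problem of approximating $|t|$ by polynomials. Algorithm 2 combines this construction with a random projection.

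*Finite layers cannot be localized.* For $n\ge2$, a nonzero finite sum of ridge functions cannot have compact support. See Lu [7], and [5, 8] for related obstructions. These results are the closest predecessors of Theorem 3. They give no bound for a network that is allowed to be nonzero on a small exceptional set, and that is all a finite validation set can enforce.

*Methods.* Our square-root estimate is in the spirit of the theorem of Alberti, Csörnyei and Preiss [9] that planar null sets carry a weak tangent field. The nearly linear estimate iterates a Calderón–Zygmund stopping rule. It uses the bound on intersections of thin strips familiar from Córdoba's work [10].

## 3 Attack algorithms and their optimality

### 3.1 Zero-tolerance attacks

The simplest attack is supported on a thin random slab through the target.

> **Algorithm 1 (Three-neuron attack).**
> 1. Draw $\theta$ uniformly from the unit sphere and put $s=r/(2M\sqrt n)$.
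> 2. With $t=\langle\theta,x\rangle$, return $\mathfrak A(x)=\frac\Delta s\big[\mathrm{ReLU}(t+s)-2\,\mathrm{ReLU}(t)+\mathrm{ReLU}(t-s)\big]$.

One might hope to do much better by using many directions and arranging cancellations between them. The next theorem limits this gain.

**Theorem 1.** *Let $K\ge3$ and $0\le\varepsilon\le\Delta/(MK^2)$. Then*

$$cM\exp\Big(-C\sqrt{\log M\,\log\log(KM)}\Big)\le\frac{rW^*}{\Delta\sqrt n}\le8M. \tag{2}$$

*The upper bound is achieved by Algorithm 1. If $\varepsilon=0$, then also*

$$W^*\ge c\,\frac\Delta r\sqrt{nM}\qquad\text{for every }K. \tag{3}$$

**Remark 1 (Sharpness).** If $\log K=M^{o(1)}$, the two sides of (2) agree up to a factor $M^{o(1)}$, uniformly in $n$. For unrestricted $K$ we have not closed the gap between $\sqrt M$ and $M$.

**Remark 2 (The validation set).** The lower bounds use $M$ independent points from one fixed distribution, invariant under rotations about the target. They therefore apply to every attacker who knows only Assumption 1. An attacker who knows that the data occupy a special part of the shell may do better.

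### 3.2 Attacks with positive tolerance

Let $E_m$ be the error of best uniform approximation of $|t|$ on $[-1,1]$ by polynomials of degree at most $m$. Bernstein [11] proved that $E_m\ge c/m$. By Chebyshev's alternation theorem there are $m+2$ nodes $t_i\in[-1,1]$ and coefficients $c_i$ such that

$$\sum_i|c_i|=\frac2{E_m},\qquad\sum_ic_i|t_i|=2,\qquad\sum_ic_iq(t_i)=0\quad\text{if }\deg q\le m. \tag{4}$$

Put $g_m(t)=\sum_ic_i\,\mathrm{ReLU}(t-t_i)$.

> **Algorithm 2 (Attack with small weight).** Input: an odd $m\ge3$ and an integer $T\ge1$.
> 1. Draw independent uniform unit vectors $\theta_1,\dots,\theta_T\in\mathbb R^m$.
> 2. Define $w_i\in\mathbb R^n$ in one of three ways.
>    - (a) For $m\ge n$, take the first $n$ coordinates of $\theta_i$.
>    - (b) For $m<n$, take $w_i=e^{3/2}\sqrt{n/m}\,Q^{\mathsf T}\theta_i$, where $Q$ is a uniformly random $m\times n$ matrix with orthonormal rows.
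>    - (c) Proceed as in (b), with an independent $Q$ for each $i$.
> 3. Return $\mathfrak A(x)=\frac\Delta T\sum_ig_m(\langle w_i,x\rangle/r)$.

**Theorem 2.** *Let $0<\varepsilon\le\Delta/2$ and $K\ge C(\Delta/\varepsilon)^2\log^4M$. Put $H=\min\{n,\log M,\log(\Delta/\varepsilon)\}$. Then*

$$c\,\frac\Delta r\sqrt{nH}\le W^*\le C\,\frac\Delta r\sqrt{nH}.$$

*The upper bound is achieved by Algorithm 2. The lower bound holds for all $K$.*

**Remark 3 (A discontinuity at zero tolerance).** Suppose the number of neurons is unrestricted. As $\varepsilon\downarrow0$, the optimal weight stays below $C(\Delta/r)\sqrt{n\log M}$. At $\varepsilon=0$ it is at least $c(\Delta/r)\sqrt{nM}$. In fixed dimension the first quantity is bounded in $M$, whereas the second is not.

### 3.3 Finite layers that vanish on most of an annulus

**Theorem 3.** *Let $f$ be a network of the form (1) on $\mathbb R^2$, with at most $K$ neurons and $\|f\|\le1$. Let $0\le\varepsilon\le1$ and $0<\eta<3\pi$. Suppose that*

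$$E=\{z:1\le|z|\le2,\ |f(z)|>\varepsilon\}$$

*has area at most $\eta$. Then, for every integer $k\ge1$,*

$$|f(0)|\le\big(Ck^4\log^2(2K)\big)^k\,(\eta+K^2\varepsilon)^{k/(k+1)}. \tag{5}$$

*If $\varepsilon=0$, then also $|f(0)|\le C\sqrt\eta$.*

**Remark 4 (The role of finiteness).** The last inequality does not involve $K$, yet it fails for the infinitely wide bumps of [5, 6]. It therefore cannot be proved by averaging over rotations or by testing against a function chosen in advance. Our proofs are adapted to the lines along which the given network bends.

## 4 Conclusions

For a fixed target, the results suggest two considerations for the owner.

*Combining validation with a weight bound.* With a loose tolerance, enlarging the validation set barely increases the weight an attacker needs. With exact comparison, the required weight grows almost in proportion to $M$. By (2), exact arithmetic is unnecessary: a tolerance of $\Delta/(MK^2)$ has the same effect.

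*The role of dimension.* High latent dimension helps the attacker of [1], who can move the trigger. When the trigger is fixed, it raises the required weight by a factor $\sqrt n$.

The bounds concern neurons added to a single layer. Two added layers can compute $\Delta\,\mathrm{ReLU}(1-\|x\|_1/r)$, which vanishes on the whole shell. It remains open whether $|f(0)|\le C\eta$ holds in Theorem 3 when $\varepsilon=0$. This would make Algorithm 1 optimal up to a constant for every $K$.

## References

1. I. Y. Tyukin, D. J. Higham, A. Bastounis, E. Woldegeorgis, A. N. Gorban. The feasibility and inevitability of stealth attacks. arXiv:2106.13997.
2. I. Y. Tyukin, D. J. Higham, A. N. Gorban. On adversarial examples and stealth attacks in artificial intelligence systems. arXiv:2004.04479.
3. O. J. Sutton, Q. Zhou, W. Wang, D. J. Higham, A. N. Gorban, A. Bastounis, I. Y. Tyukin. Stealth edits to large language models. arXiv:2406.12670.
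4. B. Evans, J. Tanner. Theory of minimal weight perturbations in deep networks and its applications for low-rank activated backdoor attacks. arXiv:2601.16880.
5. G. Ongie, R. Willett, D. Soudry, N. Srebro. A function space view of bounded norm infinite width ReLU nets: the multivariate case. arXiv:1910.01635.
6. S. Wojtowytsch. Optimal bump functions for shallow ReLU networks: weight decay, depth separation and the curse of dimensionality. arXiv:2209.01173.
7. Z. Lu. A note on the representation power of GHHs. arXiv:2101.11286.
8. C. K. Chui, X. Li, H. N. Mhaskar. Neural networks for localized approximation. *Math. Comp.* 63, 1994.
9. G. Alberti, M. Csörnyei, D. Preiss. Structure of null sets in the plane and applications. *European Congress of Mathematics*, EMS, 2005.
10. A. Córdoba. The Kakeya maximal function and the spherical summation multipliers. *Amer. J. Math.* 99, 1977.
11. S. Bernstein. Sur la meilleure approximation de $|x|$ par des polynomes de degrés donnés. *Acta Math.* 37, 1914.
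12. S. Dasgupta, A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures Algorithms* 22, 2003.

## A Appendix. Proofs of theorems

By scaling we take $r=\Delta=1$. The lower bounds in Theorems 1 and 2 start from the following observation.

**Lemma 1.** *Given a solution of Problem 1 and a random vector $Y$, some realisation $\mathfrak A$ of the attack satisfies $\mathfrak A(0)\ge1$ and*

$$p:=P\big(1\le|Y|\le2,\ |\mathfrak A(Y)|>\varepsilon\big)\le1/M.$$

*Proof.* Draw $M$ independent copies of $Y$ and let $\mathcal V$ consist of those with norm in $[1,2]$. By Fubini's theorem, some realisation has $\mathfrak A(0)\ge1$ and $(1-p)^M\ge1/2$. $\square$

### A.1 Proof of Theorem 1

*Part 1. Upper bound.* Algorithm 1 has $\mathfrak A(0)=1$ and weight $4/s=8M\sqrt n$. For $|x|\ge1$ we have $P(|\langle\theta,x\rangle|<s)\le s\sqrt n=1/(2M)$. A union bound over $\mathcal V$ gives success with probability at least $1/2$.

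*Part 2. Lower bounds.* Consider a solution of weight at most $W$. Let $\Pi$ be a uniformly random plane through the origin, and let $Y$ be uniform on the annulus $1\le|z|\le2$ in $\Pi$. Take the realisation $\mathfrak A$ given by Lemma 1.

The set where $|\mathfrak A|>\varepsilon$ in this annulus has expected area at most $3\pi/M$. The restriction $\mathfrak A|_\Pi$ has expected weight at most $W\sqrt{2/n}$. By Markov's inequality there is a plane for which the area is at most $9\pi/M<3\pi$ and the weight is at most $w=5W/\sqrt n$.

The restriction is $w$-Lipschitz and falls from at least $1$ to at most $\varepsilon$ within distance $2$. Hence $w\ge1/4$, and so $K^2\varepsilon/w\le4/M$. Theorem 3, applied to $f=\mathfrak A|_\Pi/w$, gives

$$\frac1w\le\big(Ck^4\log^2(2K)\big)^k\,(33/M)^{k/(k+1)}.$$

For $\varepsilon=0$ it also gives $1/w\le C/\sqrt M$, which is (3).

Put $a=\log\log(KM)$. If $a>\log M$, the lower bound in (2) follows from $w\ge1/4$. Otherwise take $k=\lceil\sqrt{(\log M)/a}\,\rceil$. Then $\log(Ck^4\log^2(2K))\le Ca$, and

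$$w\ge cM\exp\big(-Cka-(\log M)/k\big)\ge cM\exp\big(-C\sqrt{a\log M}\big).\qquad\square$$

### A.2 Proof of Theorem 2

*Part 1. Upper bound.* By (4), $g_m(0)=1$, $g_m$ vanishes outside $[-1,1]$, and $|g_m|\le Cm$.

Let $y\in\mathbb R^m$ with $|y|\ge1$. On $[-1,1]$ the density of $\langle\theta_1,y\rangle$ is a polynomial of degree $m-3$. Hence $t\mapsto\mathbb E\,\mathrm{ReLU}(\langle\theta_1,y\rangle-t)$ is a polynomial of degree $m-1$ there, and (4) gives $\mathbb E\,g_m(\langle\theta_1,y\rangle)=0$.

For $m<n$ and $0<\beta<1$, Lemma 2.2 of [12] states that

$$P\big(|Qx|^2\le\beta m|x|^2/n\big)\le\exp\big(\tfrac m2(1-\beta+\log\beta)\big).$$

At $\beta=e^{-3}$ the right side is at most $e^{-m}$. Consider the mean of $g_m(\langle w_i,x\rangle)$ for $x\in\mathcal V$.

- In mode (a), the mean is zero.
- In mode (b) with $m\ge\log(4M)$, the mean given $Q$ is zero on all of $\mathcal V$ with probability at least $3/4$.
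- In mode (c), the mean has modulus at most $Cme^{-m}$. This is at most $\varepsilon/2$ once $m\ge C\log(1/\varepsilon)$.

Take the smallest odd $m\ge3$ meeting one of the three requirements, and use mode (a) if $m\ge n$. Then $m\le CH$ and the weight is at most $C\sqrt{nm}$.

Take $T=\lceil Cm^2\varepsilon^{-2}\log M\rceil$. By Hoeffding's inequality, with probability at least $3/4$ every value $\mathfrak A(x)$, $x\in\mathcal V$, is within $\varepsilon/2$ of the corresponding mean. The attack has $(m+2)T\le C\varepsilon^{-2}\log^4M$ neurons.

*Part 2. Lower bound.* Consider a solution of weight at most $W$. For a uniform unit vector $x$ we have $\mathbb E|\mathfrak A(x)-\mathfrak A(0)|\le W/\sqrt n$. Markov's inequality gives $W\ge\sqrt n/4$, so we may assume that $H$ is large.

Put $m=\lfloor H/1000\rfloor$ and suppose that $W\le\sqrt{nm}/4$. Let $G$ be a standard Gaussian vector, and let $\tau_i=2+i/m$ for $0\le i\le m$. Apply Lemma 1 to $Y=\sqrt{\tau_i/n}\,G$ with $i$ uniform. After dividing by $\mathfrak A(0)$ we may assume $\mathfrak A(0)=1$.

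Define $\varphi(\tau)=\mathbb E\,\mathfrak A(\sqrt{\tau/n}\,G)$. Chernoff's bound gives $P(|G|^2/n\notin[1/2,4/3])\le2e^{-n/50}$. Also, $\mathfrak A(\sqrt{\tau_i/n}\,G)$ has $L^2$ norm at most $1+\sqrt m$. By Cauchy–Schwarz,

$$|\varphi(\tau_i)|\le\varepsilon+(1+\sqrt m)\Big(\frac{m+1}M+2e^{-n/50}\Big)^{1/2}\le Cm\,e^{-H/100}. \tag{6}$$

Let $a_i$ be the Lagrange coefficients for extrapolating from the nodes $\tau_i$ to $0$. Then $\sum a_i=1$ and $\sum|a_i|\le(6m)^m/m!\le(6e)^m$.

For $u\ge0$ put $S(u)=\sum a_ie^{-\tau_iu}$. The derivatives of $\tau\mapsto e^{-\tau u}$ alternate in sign. So every term of Newton's interpolation formula for $S(u)$ is nonnegative, and the remainder $1-S(u)$ lies between $0$ and $(3u)^{m+1}/(m+1)!$. It follows that

$$0\le1-S(u)\le\min\{1,3eu/m\}.$$

Now use $\mathrm{ReLU}(y)=\frac y2+\frac1\pi\int_0^\infty(1-\cos\xi y)\,\xi^{-2}d\xi$ for each neuron. This yields

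$$\Big|\varphi(0)-\sum_ia_i\varphi(\tau_i)\Big|\le\frac W\pi\int_0^\infty\frac{1-S(\xi^2/2n)}{\xi^2}\,d\xi\le\frac{2W}{\sqrt{nm}}\le\frac12.$$

Since $\varphi(0)=1$, (6) implies $1/2\le Cm(6e)^me^{-H/100}$. This is false for large $H$. $\square$

### A.3 Proof of Theorem 3

Part 1 expresses $f(0)$ as a signed sum over the lines where $f$ bends. Part 2 replaces the test function in this sum by a much smaller one. Part 3 iterates the replacement to prove (5), and Part 4 proves the bound that is independent of $K$.

*Part 1. Reduction to a sum over lines.* On the disc $|z|\le2$, write

$$f(z)=\text{affine function}+\tfrac12\sum_{\ell\in\mathcal L}\gamma_\ell\operatorname{dist}(z,\ell).$$

Here $\mathcal L$ consists of at most $K$ distinct lines meeting the disc, each $\gamma_\ell\ne0$, and $\sum|\gamma_\ell|\le1$. Give $\ell$ the *mass* $\mu_\ell=(|\gamma_\ell|+1/K)/2$. The total mass is at most $1$.

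For a function $\psi$ of lines, put $\nu(\psi)=\sum\gamma_\ell\psi(\ell)$. For a function $g$ on the plane, put $Xg(\ell)=\int_\ell g\,ds$. The distributional Laplacian of $f$ is the sum over $\ell$ of $\gamma_\ell$ times arclength on $\ell$. Hence, for Lipschitz $g$ supported in the disc,

$$\nu(Xg)=-\int\nabla f\cdot\nabla g. \tag{7}$$

Put $\zeta=\eta+K^2\varepsilon$. The set $E$ is not the whole annulus and $f$ is $1$-Lipschitz, so $|f|\le5$ on the disc. Let $Z$ be uniform on $1\le|z|\le5/4$, and define

$$\psi_0(\ell)=\tfrac12\big(\operatorname{dist}(0,\ell)-\mathbb E\operatorname{dist}(Z,\ell)\big).$$

This is a $1$-Lipschitz function of the *offset* $\operatorname{dist}(0,\ell)$. It is bounded by $1$ and vanishes at offsets above $5/4$. Since $f(0)-\mathbb Ef(Z)=\nu(\psi_0)$,

$$|f(0)|\le|\nu(\psi_0)|+C\zeta. \tag{8}$$

Parametrise each line meeting the disc by arclength, $z_\ell(t)$, with $t=0$ at its point nearest the origin. Define a metric by

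$$d(\ell,\ell')=\min\ \max_{|t|\le2}|z_\ell(t)-z_{\ell'}(t)|,$$

where the minimum is over orientations. We claim that

$$\big|\{t\in[-2,2]:\operatorname{dist}(z_\ell(t),\ell')\le s\}\big|\le Cs/d(\ell,\ell'). \tag{9}$$

Indeed, the signed distance from $z_\ell(t)$ to $\ell'$ is affine in $t$. Let $A$ be its maximum modulus on $[-2,2]$. With suitable orientations, the unit normals differ by at most $A$ and the signed offsets by at most $3A$. Thus $d(\ell,\ell')\le7A$. An affine function with maximum modulus $A$ has modulus at most $s$ on a set of length at most $Cs/A$, which proves (9).

Finally, for functions on $\mathcal L$ define

$$[\psi]=\max_\ell\sum_{\ell'\ne\ell}\mu_{\ell'}\frac{|\psi(\ell)-\psi(\ell')|}{d(\ell,\ell')},\qquad N(\psi)=\|\psi\|_\infty+[\psi].$$

The offset is $1$-Lipschitz for $d$, so $N(\psi_0)\le2$.

*Part 2. The replacement step.* Put $J=\lceil\log_2(2K)\rceil$ and $L=J+1$.

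**Lemma 2.** *Let $\lambda\ge8$ and $5/4\le\rho<\rho+h\le3/2$. Let $\psi$ vanish at offsets above $\rho$. There is a function $\psi'$, vanishing at offsets above $\rho+h$, such that with $\Lambda=Ch^{-4}L^2$,*

$$|\nu(\psi)-\nu(\psi')|\le\Lambda\lambda\zeta\|\psi\|_\infty,\qquad\|\psi'\|_\infty\le\frac\Lambda\lambda N(\psi),\qquad N(\psi')\le\Lambda N(\psi).$$

The essential point is that the third bound does not depend on $\lambda$.

*Step 1: Construction.* Let $\omega$ be the radial tent function of height $1$ supported on $\rho\le|z|\le\rho+h$. Then $X\omega\ge h$ at offsets up to $\rho$. Moreover $X\omega\le4$, and $X\omega$ is $(8/h)$-Lipschitz for $d$. Put $\phi=\psi/\max\{X\omega,h\}$. Then

$$\psi=\phi\,X\omega,\qquad\|\phi\|_\infty\le\|\psi\|_\infty/h,\qquad[\phi]\le Ch^{-3}N(\psi). \tag{10}$$

We average $\phi$ over the lines near a point $z$, passing from coarse to fine scales until enough mass has been found. For $0\le j\le J$, put $s_j=2^{-j}/\lambda$ and

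$$\tau_j(z,\ell)=\min\{1,(2-\operatorname{dist}(z,\ell)/s_j)_+\},\qquad m_j(z)=\sum_\ell\mu_\ell\tau_j(z,\ell),$$

$$u_j=\min\{1,2^jm_j\},\qquad p_j(z,\ell)=\frac{\tau_j(z,\ell)}{\max\{m_j(z),2^{-j}\}}\prod_{i<j}(1-u_i(z)).$$

We have $\sum_\ell\mu_\ell p_j(\cdot,\ell)=u_j\prod_{i<j}(1-u_i)$. Since $\mu_\ell\ge2^{-J}$, we have $u_J=1$ on every line of $\mathcal L$. Telescoping gives

$$\sum_j\sum_\ell\mu_\ell\,p_j(z,\ell)=1\quad\text{whenever }z\text{ lies on a line of }\mathcal L. \tag{11}$$

Define

$$g_j=\omega\sum_\ell\mu_\ell\,\phi(\ell)\,p_j(\cdot,\ell),\qquad\psi'=\psi-\sum_jXg_j.$$

Then $\psi'$ vanishes at offsets above $\rho+h$.

The function $p_j(\cdot,\ell)$ vanishes outside the open set $\Omega_j=\{z:u_i(z)<1\text{ for all }i<j\}$. For $z\in\Omega_j$ and $i\le j$,

$$\text{the lines within distance }2s_i\text{ of }z\text{ have mass at most }2^{1-i}. \tag{12}$$

For $i\ge1$ this follows from $m_{i-1}(z)<2^{1-i}$, and for $i=0$ it is trivial.

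Thus $|\nabla m_i|\le2^{1-i}/s_i$ and $|\nabla u_i|\le2/s_i$ almost everywhere on $\Omega_j$. Since $\sum_{i<j}1/s_i\le1/s_j$, the product rule and (12) give

$$0\le p_j\le2^j,\qquad|\nabla p_j|\le\frac{5\cdot2^j}{s_j},\qquad|g_j|\le\|\phi\|_\infty,\qquad|\nabla g_j|\le\frac{C\|\phi\|_\infty}{hs_j}. \tag{13}$$

*Step 2: The error of the replacement.* On a horizontal or vertical line, $f$ has at most $K+1$ affine pieces. Each piece varies by at most $2\varepsilon$ within $\{|f|\le\varepsilon\}$. Hence

$$\int_{\{1\le|z|\le2\}\setminus E}|\nabla f|\le CK\varepsilon. \tag{14}$$

Take a partition of unity $\chi_B$ subordinate to discs $B$ of radius $s_j$, with bounded overlap and $|\nabla\chi_B|\le C/s_j$. Suppose that $g_j$ does not vanish identically on $B$. Then $B$ lies in the annulus, because $2s_j\le1/4$. By (12), the lines meeting $B$ have mass at most $2\lambda s_j$. So any two values of $\nabla f$ on $B$ differ by at most $4\lambda s_j$.

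Let $v$ be a value of $\nabla f$ on $B$ of least norm. Then $|\nabla f-v|\le\min\{4\lambda s_j,2|\nabla f|\}$ on $B$. Subtracting $v$ from $\nabla f$ does not change (7), so

$$|\nu(X(\chi_Bg_j))|\le\frac{C\|\phi\|_\infty}{hs_j}\Big(\lambda s_j|E\cap B|+\int_{B\setminus E}|\nabla f|\Big).$$

Sum over $B$ and $j$, using (14) and $1/s_j\le4K\lambda$. We obtain

$$|\nu(\psi)-\nu(\psi')|\le Ch^{-1}L\lambda\zeta\|\phi\|_\infty.$$

Together with (10), this is the first assertion.

*Step 3: The size of $\psi'$.* Put $k_j(\ell,\ell'')=\int_\ell\omega\,p_j(\cdot,\ell'')\,ds$. By (10) and (11),

$$\psi'(\ell)=\sum_{\ell''}\mu_{\ell''}\big(\phi(\ell)-\phi(\ell'')\big)\sum_jk_j(\ell,\ell''). \tag{15}$$

The function $p_j(\cdot,\ell'')$ is supported within distance $2s_j$ of $\ell''$. So (9) and (13) give $k_j(\ell,\ell'')\le C/(\lambda\,d(\ell,\ell''))$ for $\ell''\ne\ell$. Therefore

$$\|\psi'\|_\infty\le CL[\phi]/\lambda, \tag{16}$$

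which gives the second assertion.

We also need to compare nearby lines. If $d(\ell,\ell')\le s_j$ and $\ell''\ne\ell$, then

$$|k_j(\ell,\ell'')-k_j(\ell',\ell'')|\le\frac{C\,d(\ell,\ell')}{h\lambda s_j\,d(\ell,\ell'')}. \tag{17}$$

Indeed, the integrands at $z_\ell(t)$ and $z_{\ell'}(t)$ differ by at most $C2^jd(\ell,\ell')/(hs_j)$. Both vanish unless $\operatorname{dist}(z_\ell(t),\ell'')\le3s_j$. Now apply (9).

*Step 4: The seminorm of $\psi'$.* Fix $\ell$, and let $\mu(s)$ be the mass of the lines within $d$-distance $s$ of it. Let $j_0$ be the least $j\ge0$ with $\mu(s_j/2)\ge2^{-j}$. Then $j_0\le J$, because $\mu_\ell\ge2^{-J}$. Put $\sigma=s_{j_0}$. By minimality,

$$\mu(s_j)\le2^{1-j}=2\lambda s_j\qquad(0\le j\le j_0). \tag{18}$$

First consider the lines $\ell'$ with $d(\ell,\ell')>\sigma/2$. Split them into the ranges $s_j/2<d\le s_j$ and $d>s_0$. By (18), over these lines,

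$$\sum\frac{\mu_{\ell'}}{d(\ell,\ell')}\le4\lambda L+\lambda.$$

By (16), they contribute at most $CL^2[\phi]$ to the sum defining $[\psi']$.

Next suppose that $d(\ell,\ell')\le\sigma/2$. Every line counted by $\mu(\sigma/2)$ passes within distance $\sigma$ of each point of $\ell'$ in the disc. Hence $u_{j_0}=1$ at those points, and $k_j(\ell',\cdot)=0$ for $j>j_0$. The same holds for $\ell$.

In formula (15) for $\psi'(\ell')$, replace $\phi(\ell')$ by $\phi(\ell)$. By (11), this changes its value by at most $4|\phi(\ell)-\phi(\ell')|$. Applying (17) for $j\le j_0$ then gives

$$|\psi'(\ell)-\psi'(\ell')|\le4|\phi(\ell)-\phi(\ell')|+\frac{C\,d(\ell,\ell')}{h\lambda\sigma}[\phi].$$

By (18), these lines have mass at most $2\lambda\sigma$, so they contribute at most $Ch^{-1}[\phi]$.

Thus $[\psi']\le Ch^{-1}L^2[\phi]$. Together with (10) and (16), this proves Lemma 2.

*Part 3. Iteration.* Put $q=\zeta^{-1/(k+1)}$. If $q<8$, then $\zeta^{k/(k+1)}>8^{-k}$, and (5) follows from $|f(0)|\le5$.

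Otherwise apply Lemma 2 successively $k$ times, starting from $\psi_0$ and $\rho=5/4$. Use $h=1/(4k)$ throughout, and $\lambda=q^i$ at step $i$. This gives functions $\psi_i$ satisfying

$$N(\psi_i)\le2\Lambda^i,\qquad\|\psi_i\|_\infty\le2\Lambda^iq^{-i},\qquad\text{where }\Lambda=Ck^4L^2.$$

The error at step $i$ is at most $\Lambda q^i\zeta\|\psi_{i-1}\|_\infty\le2\Lambda^iq\zeta$. Also $|\nu(\psi_k)|\le\|\psi_k\|_\infty$. Since $q\zeta=q^{-k}=\zeta^{k/(k+1)}$,

$$|\nu(\psi_0)|\le2(k+1)\Lambda^k\zeta^{k/(k+1)}.$$

Together with (8), this proves (5).

*Part 4. The bound independent of $K$.* Let $\varepsilon=0$. We may assume that $\eta$ is smaller than an absolute constant.

Every line of offset at most $5/4$ meets the circle $|z|=3/2$, and the set of these lines is compact. A fixed finite Lipschitz partition of unity therefore splits $\psi_0$ into terms $\psi$ of the following kind. In coordinates $(x,t)$ given by a fixed similarity, the rectangle $[-2,2]\times[0,1]$ lies in the annulus. The term $\psi$ is supported on lines $x=x_\ell(t)$ with $|x_\ell(t)|\le1$ for $0\le t\le1$. By (8), it suffices to prove $|\nu(\psi)|\le C\sqrt\eta$ for each such term.

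For each non-horizontal line, let $b_\ell=x_\ell'$ be its slope. The jump $c_\ell$ of $\partial_xf$ across $\ell$ is a fixed multiple of $\gamma_\ell(1+b_\ell^2)^{-1/2}$. Hence

$$\nu(\psi)=\sum_\ell c_\ell\,\phi(\ell),\qquad|c_\ell|\le C\mu_\ell,$$

where $\phi$ is a bounded Lipschitz function of $(x_\ell(t),b_\ell)$, uniformly in $t\in[0,1]$.

Let $E_t$ be the closure of $\{x\in[-2,2]:f(x,t)\ne0\}$. It is a finite union of intervals, and $\int_0^1|E_t|\,dt\le C\eta$. Let $\mathcal T$ be the set of $t\in[0,1]$ at which $|E_t|<1$ and no two lines cross. Then $|\mathcal T|\ge1/2$.

Fix $t\in\mathcal T$, and let $I$ range over the components of $E_t$ that meet $[-1,1]$. These lie in $(-2,2)$. Write $\ell\in I$ if $x_\ell(t)\in I$. Every line of $\mathcal L$ with $\phi(\ell)\ne0$ belongs to some $I$, because $f(\cdot,t)$ has a kink at $x_\ell(t)$.

The function $f(\cdot,t)$ vanishes just outside both ends of $I$, so $\sum_{\ell\in I}c_\ell=0$. We may therefore subtract a constant from $\phi$ within each $I$. Let $b_I$ be a $\mu$-weighted median of the slopes in $I$. Then

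$$|\nu(\psi)|\le C\sum_I\sum_{\ell\in I}\mu_\ell\big(|I|+\min\{1,|b_\ell-b_I|\}\big).$$

Averaging over $\mathcal T$ gives

$$|\nu(\psi)|\le C\eta+C\int_0^{1/2}G(v)\,dv,\qquad G(v)=\int_{\mathcal T}\sum_I\ \sum_{\substack{\ell\in I\\|b_\ell-b_I|\ge2v}}\mu_\ell\,dt. \tag{19}$$

Fix $v,\lambda>0$. Call $\ell$ *crowded at $t$* if, for some $s>0$, the lines that cross it at heights in $[t-s,t+s]$ have mass greater than $\lambda s$. By the Hardy–Littlewood weak-type inequality, each line is crowded on a set of heights of measure at most $C/\lambda$. So the components all of whose lines are crowded contribute at most $C/\lambda$ to $G(v)$.

Suppose instead that $I$ contains an uncrowded line $\ell$. Any $\ell'\in I$ with $|b_{\ell'}-b_\ell|\ge v$ crosses $\ell$ at a height within $|I|/v$ of $t$. These lines therefore have total mass $a\le\lambda|I|/v$.

The lines of $I$ with $|b_{\ell'}-b_I|\ge2v$ have mass at most $2a$. This is immediate if $a$ is at least half the mass of $I$. Otherwise the median lies within $v$ of $b_\ell$, so these lines are among those counted by $a$.

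It follows that $G(v)\le C/\lambda+C\lambda\eta/v$. Taking $\lambda=\sqrt{v/\eta}$ gives $G(v)\le C\sqrt{\eta/v}$. Substituting this in (19) yields $|\nu(\psi)|\le C\sqrt\eta$. $\square$
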